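# A GRADED FIT IS A MINIMAX POLICY: THE EXACT PRICE OF RETRAINING UNDER GRAPH FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor deployed on a persistent graph changes the data on which it is later refitted. We ask how close an update rule can come to the best deployment policy, when every policy is scored on the trajectory it creates. For squared loss we determine the answer exactly. Suppose that the response has gain $\rho$ and reaches one hop, and that the learner has $D$ more message-passing layers than the policies it competes with. The optimal competitive ratio over $T$ rounds is

$$\frac{1+\rho^2+\dots+\rho^{2(T-1)}}{1+\rho^2+\dots+\rho^{2D}}.$$

It is attained by refitting with a ridge penalty that increases with depth, even if the response is unknown, nonlinear and has unbounded memory. No randomized or history-dependent policy does better. For $\rho<1$ the long-run ratio is $1/(1-\rho^{2D+2})$.

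Two further results accompany this formula. *(i)* Without the penalty, refitting at any depth can lose a factor $1/(1-\rho^2)$ to its own frozen initial model. *(ii)* For nonconvex model classes and Lipschitz losses, a related penalty gives additive error of order $\rho^D$, and this rate is optimal.

## 1 INTRODUCTION

A prediction about one node of a network can change outcomes at its neighbors. If the nodes persist, the next model is trained on those changes. A rule for refitting is therefore also a policy that steers the graph.

Consider a platform that forecasts product demand with a $K$-layer graph model. A high forecast earns a product more exposure, which shifts demand for related products. The new demand depends on features $K+1$ hops away, so the model cannot represent its own effect. Adding a layer moves the effect to $K+2$ hops. At every depth, the environment is one hop ahead of the model.

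**From a better fit to a better policy.** Anonymous (2026) asks when refitting on a persistent graph outperforms the frozen initial classifier. That paper splits the policy gap into a fitting term and an induced-state term, and observes that the second can offset the first. Its guarantee is a sufficient condition involving powers of a sensitivity matrix, and it does not single out an update rule. We take up the design question: *Which update rule has the best guarantee on the trajectory it induces, and what is that guarantee?*

The answer uses the fact that the response moves only one hop. Write the predictor as a sum of heads, one for each depth. The response to a depth-$j$ head has depth $j+1$ and is smaller by a factor $\rho$. If that head is penalized with weight $\rho^{-2j}$, then representing its effect costs no more than the head itself did. Only the effect of the deepest head escapes the model, and the penalty keeps that head small.

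**Our contributions. (I) A limit on ordinary refitting.** Neither additional depth nor a common penalty on the added layers removes the worst-case loss from refitting (Proposition 1). **(II) The optimal update rule.** We find the exact minimax ratio for every gain, depth and horizon $T\ge D+2$, together with a refitting rule that attains it (Theorems 1 and 2). The guarantee extends to diffusing states and to one noisy training set reused in every round. **(III) End-to-end models.** We prove an optimal additive rate without convexity or squared loss (Theorem 3).

## 2 Graph Feedback: Framework and Instances

Predictions and mean outcomes lie in a real Hilbert space $\mathcal H$ of node signals. Fix closed subspaces $V_0\subseteq V_1\subseteq\dots\subseteq V_{D+1}$. The space $V_0$ contains the predictions of a reference architecture, and $V_k$ contains those available with $k$ more layers.

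In round $t=1,\dots,T$, the learner observes $y_t\in\mathcal H$ and deploys $u_t\in V_D$. An *environment* is a sequence of maps $y_t=Y_t(u)$, where $Y_t$ depends only on $u_1,\dots,u_{t-1}$. These maps absorb any hidden state and any exogenous drift. For sequences, write $\|u\|^2=\sum_t\|u_t\|^2$. Following Anonymous (2026), we measure loss after each refit:

$$J(u)=\|Y(u)-u\|^2,\qquad \mathrm{OPT}=\inf_{v\in V_0^T}J(v). \tag{1}$$

Thus OPT is at most the loss of every policy that predicts in $V_0$, on that policy's own trajectory. This includes frozen models, refitted models, and policies that know the environment in advance.

An environment is *$\rho$-local* if the following hold for all $u,w\in V_D^T$.

- **Gain.** $\|Y(u)-Y(w)\|\le\rho\|u-w\|$.
- **Locality.** If $0\le k\le D$ and $u_s,w_s\in V_k$ for all $s<t$, then $Y_t(u)-Y_t(w)\in V_{k+1}$.

The learner needs only an upper bound on the gain. A response that reaches several hops is covered by letting each step of the hierarchy add that many layers.

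**Why locality matters.** Both conditions restrict the *effect* of deployment. The baseline $Y(0)$ is arbitrary, so every $V_k$ may be misspecified. Without locality, a response could point in any direction that the learner cannot represent. With locality, it can leave $V_D$ only through the last layer.

Table 1: Two instances. Appendix A verifies the assumptions.

| | Linear spillovers | Nonlinear node responses |
|---|---|---|
| $V_k$ | Span of propagated features | Functions of a neighborhood |
| Persistence | Lagged effects | Mutable features and outcomes |
| Gain | $\sum_j(\lvert\alpha_j\rvert+\lvert\beta_j\rvert)$ | Displacement bound $c$ |

### 2.1 LINEAR SPILLOVERS

Let $S$ be a graph operator with $\|S\|\le1$, and let $X$ be a feature matrix. Take $V_k$ to be the column span of $X,SX,\dots,S^{K+k}X$. For an arbitrary sequence $\xi$, set

$$Y_t(u)=\xi_t+\sum_{s<t}(\alpha_{t-s}I+\beta_{t-s}S)u_s .$$

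### 2.2 NONLINEAR NODE RESPONSES

Draw an undirected attributed graph, and then a node with probability proportional to $\max(\text{degree},1)$. Let $\mathcal H$ be the resulting $L^2$ space. Let $V_k$ consist of the functions of the node's $(K+k)$-hop neighborhood and its initial features. With $p_t$ equal to $u_t$ clipped to $[0,1]$, the response mechanism of Anonymous (2026) gives

$$\begin{aligned}x_{t+1}&=(1-a)x_t+a\,[x_1+\chi c(2p_t-1)],\\ y_{t+1}&=(1-\varepsilon)y_t+\varepsilon\,\sigma\big(x_{t+1}+N(2x_{t+1}-x_t)\big).\end{aligned} \tag{2}$$

Here $N$ averages over neighbors, $\sigma$ is the sigmoid, $\chi=\pm1$, and $y_t$ holds the outcome probabilities. For $a\le1/2$ this environment is $c$-local. It remains so if any exogenous sequence is added to $y$. The loss (1) is the Brier score minus the Bernoulli variance. Policies in $V_0$ may use a node's own current features and the initial features within $K$ hops.

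## 3 ANALYSIS

We first show that ordinary refitting pays a price that depth does not reduce. We then give the optimal rule, extend its guarantee, and treat nonconvex classes. Throughout,

$$\gamma=\rho^2,\qquad [j]=1+\gamma+\dots+\gamma^{j-1},\qquad [0]=0 .$$

Let $P_k$ be the orthogonal projection onto $V_k$. Define the layers $\Delta_0=P_0$, $\Delta_k=P_k-P_{k-1}$ for $1\le k\le D$, and $\Delta_{D+1}=I-P_D$. Given weights $g_{k,t}\ge0$, *graded refitting* deploys

$$u_t=\operatorname*{arg\,min}_{w\in V_D}\Big\{\|y_t-w\|^2+\sum_{k=1}^D\frac{\|\Delta_kw\|^2}{g_{k,t}}\Big\}=\Delta_0y_t+\sum_{k=1}^D\frac{g_{k,t}}{1+g_{k,t}}\Delta_ky_t . \tag{3}$$

We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The rule sees only the current state.

### 3.1 THE PRICE OF ORDINARY REFITTING

Call an environment *stationary* if $Y_{t+1}(u)=\Phi(u_t)$ for a single $\rho$-Lipschitz map $\Phi$.

**Proposition 1 (Depth alone does not help).** *Let $0<\rho<1$. For each rule below there is a stationary linear spillover of gain $\rho$ in which the initial fit lies in $V_0$ and the following holds as $T\to\infty$.*

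*(i) For least squares on $V_D$, the ratio $J(\mathrm{refit})/J(\mathrm{frozen})$ tends to $1/(1-\rho^2)$.*

*(ii) For (3) with $D\ge1$ and all weights equal to one constant, the ratio tends to a limit of at least $1+\rho^6/25$.*

Appendix C.1 gives the proof. In part (i), every refit is at least as good as the frozen model on the current state, yet refitting is the worse policy. The constant is the worst possible, by Theorem 2(i) applied with reference space $V_D$ and no added layers.

### 3.2 THE OPTIMAL UPDATE RULE

**Theorem 1 (Exact price of retraining).** *Let $\rho>0$, $D\ge0$ and $T\ge D+2$, and set*

$$C_T=\frac{[T]}{[D+1]} .$$

*(i) For every hierarchy and every $\rho$-local environment, graded refitting with $g_{k,t}=\big([t]/C_T-[k]\big)_+$ satisfies $J(u)\le C_T\,\mathrm{OPT}$.*

*(ii) On a directed path with $T$ nodes there are two linear spillovers of gain $\rho$ such that every randomized, history-dependent policy with values in $V_D$ has $\mathbb E J\ge C_T\,\mathrm{OPT}>0$ in one of them.*

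When $\rho<1$, one rule serves all horizons. Take $g_{k,t}=\gamma^k+\dots+\gamma^D$. Minimizing separately in each layer shows that this is the same as deploying $h_0+\dots+h_D$, where the heads $h_j\in V_j$ minimize

$$\Big\|y_t-\sum_{j=0}^Dh_j\Big\|^2+\sum_{j=1}^D\rho^{-2j}\|h_j\|^2 . \tag{4}$$

**Theorem 2 (Long horizons and performative optimality).** *Let $0<\rho<1$ and $C_\infty=1/(1-\rho^{2D+2})$.*

*(i) In every $\rho$-local environment and for every $T$, rule (4) satisfies $J(u)\le C_\infty\mathrm{OPT}$.*

*(ii) If the environment is also stationary, $u_t$ converges geometrically to a point $u_*$. Its performative risk, defined by $\mathrm{PR}(w)=\|\Phi(w)-w\|^2$, satisfies*

$$\mathrm{PR}(u_*)\le C_\infty\inf_{v\in V_0}\mathrm{PR}(v).$$

*(iii) For every $C<C_\infty$ and all large $T$, there is a graph on which every randomized, history-dependent policy with values in $V_D$ has $\mathbb EJ>C\inf_{v\in V_0}J(v,\dots,v)$ in some stationary $\rho$-local environment.*

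The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Implications.** *(i)* In the long-run guarantee, $D$ graded layers replace the gain $\rho$ by $\rho^{D+1}$. A ratio of $1+\eta$ at all horizons is achievable if and only if $D+1\ge\log(1+1/\eta)/(2\log(1/\rho))$. *(ii)* The bounds do not depend on graph size, degrees, feature dimension or memory length. *(iii)* The threshold $\rho=1$ applies to every algorithm. The optimal ratio is bounded below it, equals $T/(D+1)$ at it, and grows exponentially in $T$ above it. *(iv)* Exploration does not improve the worst case. The two environments in Theorem 1(ii) share a known response operator. Theorem 2(iii) gives the same limit against a fixed model, with no drift, on graphs that are large relative to the horizon.

### 3.3 STRONG FEEDBACK, DIFFUSING STATES, AND A FIXED TRAINING SET

Bounded outcomes allow an additive guarantee that is uniform in $T$ without contraction.

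**Proposition 2 (Bounded outcomes).** *In a $\rho$-local environment with any $\rho>0$, use $g_{k,t}=\tau([D+1]-[k])$, where $\tau=\rho^{-D-1}[D+1]^{-1/2}$. If $v\in V_0^T$ satisfies $\|Y_t(u)-v_t\|\le B$ for all $t$, then*

$$\frac{J(u)-J(v)}{T}\le\frac{2B^2\rho^{D+1}}{\sqrt{[D+1]}} .$$

The main experiments of Anonymous (2026) use $a=0.1$ and $c=1$ in (2). For that response, the bound against every probability-valued policy in $V_0$ is $2/\sqrt{D+1}$.

Locality excludes states that keep spreading after deployment, such as $y_{t+1}=\xi_t+\alpha Sy_t+\beta u_t$. The same exponent holds for them.

**Proposition 3 (Diffusing states).** *Let $y_{t+1}=\Phi_t(y_t,u_t)$, where*

$$\|\Phi_t(y,w)-\Phi_t(y',w')\|\le\alpha\|y-y'\|+\beta\|w-w'\|,\qquad \alpha\ge0,\quad\beta>0,\quad\rho=\alpha+\beta<1 .$$

*Suppose that the difference on the left lies in $V_{k+1}$ whenever $y-y',w,w'\in V_k$. Set $C=1+\gamma^{D+1}/(1-\gamma)$. Then the weights $g_{k,t}=\gamma^k/((1-\gamma)C)$ give $J(u)\le C\,\mathrm{OPT}$.*

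Next suppose that labels are observed only on a training set. Let $\mathcal H=\mathbb R^n$ with $\|y\|^2=n^{-1}\sum_iy(i)^2$. Let $\varphi(i)\in\mathbb R^d$ list the values at node $i$ of an orthonormal basis of $V_{D+1}$, and put $\Lambda=\max_i|\varphi(i)|^2$.

The training set $L$ is drawn once and contains each node independently with probability $m/n$. In round $t$ the learner sees $y_t(i)+\zeta_t(i)$ for $i\in L$. Given $L$, the noise variables of each round are centered and uncorrelated, with variance at most $\nu^2$. The learner computes a least-squares fit $\hat y_t\in V_{D+1}$ on $L$ and applies (3) to $\hat y_t$.

**Proposition 4 (Reusing one training set).** *In a $\rho$-local environment, use the weights and constant $C$ of Theorem 1(i) or 2(i). There is an event $E$, of probability at least $1-de^{-m/(8\Lambda)}$, such that*

$$\sqrt{\mathbb E[J(u)\mathbf 1_E]}\le\sqrt{C\,\mathrm{OPT}}+2(1+\rho\sqrt C)\sqrt{\frac\Lambda m\big(\mathrm{OPT}+T\nu^2\big)} .$$

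The mean loss on held-out nodes is at most $n/(n-|L|)$ times the mean loss on all nodes. For $\rho<1$, the required training size does not grow with $T$, although later outcomes depend on the training set. Appendix D proves the three propositions.

### 3.4 END-TO-END MODELS AND GENERAL LOSSES

Let $(\mathcal U,\mathsf d)$ be a metric space of predictors with diameter at most $B$. Let $\mathcal M_0,\dots,\mathcal M_D\subseteq\mathcal U$ be arbitrary nonempty classes. The states $s_t$ are now arbitrary, and the loss $R(f,s)$ is $1$-Lipschitz in $f$. In each round the learner minimizes, to within $\eta$,

$$R(p,s_t)+\lambda\sum_{j=0}^D\rho^{-2j}\,\mathsf d(p,w_j)^2,\qquad \lambda=\frac{(1+\rho)\rho^D}{2B}, \tag{5}$$

over $p\in\mathcal U$ and $w_j\in\mathcal M_j$. It deploys $f_t=w_D$. The auxiliary target $p$ ties together models of different depths.

A *correction* is a sequence of maps $G_t:\mathcal U^{t-1}\to\mathcal U$ such that $G_t(\mathcal M_j^{t-1})\subseteq\mathcal M_{j+1}$ for $j<D$ and

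$$\sum_t\mathsf d(G_t(f),G_t(f'))^2\le\rho^2\sum_t\mathsf d(f_t,f'_t)^2 .$$

It is a way of predicting that accounts for the models already deployed. The learner does not know it.

**Theorem 3 (Nonconvex classes).** *Let $0<\rho<1$. (i) For every state sequence and every correction, rule (5) satisfies*

$$\frac1T\sum_t\big[R(f_t,s_t)-R(G_t(f),s_t)\big]\le(1+\rho)B\rho^D+\eta .$$

*(ii) There is a random instance with $B=2(1+\rho)/(1-\rho)$ in which the left side has expectation at least $(1-\frac{D+1}T)\rho^{D+1}$ for every policy with values in $\mathcal M_D$.*

Appendix E contains the proof. To obtain a policy comparison, take $\mathcal U=[0,1]^n$ with a normalized $\ell^q$ norm, outcomes in $\mathcal U$ whose response has gain $\rho$, and $R(f,y)=\|y-f\|$. For a comparator sequence $v$ in $\mathcal M_0$, set

$$G_t(f)=\operatorname{clip}\big(v_t+Y_t(f)-Y_t(v)\big).$$

Its loss on the learner's state is at most $\|Y_t(v)-v_t\|$, which is the loss of $v$ on its own trajectory. Suppose the response is stationary and computed by a network of bounded size. Then $G_t$ adds a bounded number of units to $f_{t-1}$. It is therefore a correction for network classes $\mathcal M_j$ whose size budget grows linearly in $j$.

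## 4 NUMERICAL EVALUATION

We report no experiments. Table 2 evaluates the exact worst-case ratios.

Table 2: Long-run ratio $C_\infty$ of graded refitting. Least squares has the ratio in the $D=0$ column at every depth.

| $\rho$ | $D=0$ | $D=1$ | $D=3$ | $D=7$ | $D=15$ |
|---|---|---|---|---|---|
| 0.5 | 1.333 | 1.067 | 1.004 | 1.000 | 1.000 |
| 0.7 | 1.961 | 1.316 | 1.061 | 1.003 | 1.000 |
| 0.9 | 5.263 | 2.908 | 1.756 | 1.227 | 1.036 |

## 5 Related Work

**Performative stability and optimality.** Perdomo et al. (2020) and Brown et al. (2022) show that stable points are near optimal ones when feedback is weak. Miller et al. (2021) show that they can be far from optimal in general. Methods that target optimality typically estimate or explore the response (Miller et al., 2021; Izzo et al., 2022; Jagadeesan et al., 2022; Lee & Zrnic, 2026). Farina & Perdomo (2026) allow arbitrary history dependence, but evaluate alternatives on the learner's states. Our comparator is evaluated on its own states, and the gap vanishes with depth at any fixed $\rho<1$. Theorems 1 and 2 concern outcome performativity (Kim & Perdomo, 2023), with sensitivity measured in prediction space as in Mofakhami et al. (2023).

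**Regularized retraining.** Kabra & Patel (2024) compute the price of retraining in a scalar location–scale model and remove it with a penalty that depends on the unknown response. They ask for regularizers that avoid such knowledge. Cyffers et al. (2026) optimize a scalar ridge penalty, and Hardt (2026) uses one to obtain convergence under strong feedback. In these models the mean response stays inside the model class. On a graph it need not, and Proposition 1 shows that a common penalty on the added layers is then insufficient.

**Related techniques.** The factor $1/(1-\rho^2)$, our case $D=0$, is familiar from projected fixed-point equations (Tsitsiklis & Van Roy, 1999; Mou et al., 2023). Optimal competitive ratios for known linear systems are given by Sabag et al. (2022). Lemma 1 draws on exponential weights for local operators (Combes & Thomas, 1973) and on interpolation of Lipschitz maps (Tartar, 1972). Readouts from several depths appear in Xu et al. (2018). The closest idea to Theorem 3 is that of Błasiok et al. (2023; 2024): loss minimization over a hierarchy can leave little to gain from simple post-processing. Here the post-processing acts on earlier deployments, and the penalties cancel across rounds.

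## 6 Conclusion

For squared loss and local graph feedback, refitting with a graded penalty has the best worst-case guarantee of any update policy. When $\rho<1$, its relative excess loss decays exponentially in the number of added layers. The same layers, fitted without the penalty, give no worst-case improvement.

**Recommended design.** Keep the reference model unpenalized, add a few deeper heads, and multiply the penalty by $\rho^{-2}$ at each added layer.

**Limitations.** The comparator has $D$ fewer layers than the learner, and the lower bounds use worst-case graphs. The exact ratio concerns mean outcomes. Adding policy-independent noise variance preserves the upper bounds, but we do not control variance that a policy can steer. We analyze the response (2) under our fitting rule, and do not analyze the logistic refits of Anonymous (2026). Frozen models that propagate their neighbors' *current* features can leave $V_0$. Theorem 3 assumes approximate global minimization of (5).

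## 7 AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## A VERIFICATION OF THE INSTANCES

For linear spillovers, the triangle inequality over lags gives the gain. The inclusion $SV_k\subseteq V_{k+1}$ gives locality.

For (2), let a dot denote the difference between two runs, so that $\dot x_1=\dot y_1=0$ and $\|\dot p\|\le\|\dot u\|$. The recursion $\dot x_{t+1}=(1-a)\dot x_t+2a\chi c\,\dot p_t$ gives $\|\dot x\|\le2c\|\dot p\|$. Also,

$$2\dot x_{t+1}-\dot x_t=(1-2a)\dot x_t+4a\chi c\,\dot p_t .$$

For $a\le1/2$ this sequence has norm at most $2c\|\dot p\|$. By Jensen's inequality, $N$ has norm at most one under the degree weights. The sigmoid is $1/4$-Lipschitz, so its outputs differ by at most $c\|\dot p\|$. The averaging recursion for $y$ then gives $\|\dot y\|\le c\|\dot u\|$.

If past predictions lie in $V_k$, then so does $x_t$. Every sigmoid term therefore lies in $V_{k+1}$, and so does $\dot y_t$. □

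## B PROOFS OF THE UPPER BOUNDS

Let $u$ follow (3), and fix $v\in V_0^T$. Define

$$r=Y(u)-u,\qquad z=Y(v)-v,\qquad \delta=u-v,\qquad F=Y(u)-Y(v).$$

Then $z+F=r+\delta$ and $F_1=0$. Put $g_{D+1,t}=0$. Equation (3) gives

$$\Delta_0r_t=0,\qquad \Delta_k\delta_t=g_{k,t}\Delta_kr_t\quad(1\le k\le D+1).$$

Hence

$$Q:=\langle\delta,r\rangle=\sum_t\sum_{k=1}^Dg_{k,t}\|\Delta_kr_t\|^2=\sum_t\sum_{k=1}^D\frac{\|\Delta_k\delta_t\|^2}{g_{k,t}} .$$

Taking the inner product of $z+F=r+\delta$ with $2r$ yields

$$2\|r\|^2=2\langle z,r\rangle+2\langle F,r\rangle-2Q . \tag{6}$$

We will also use the following consequence of Cauchy–Schwarz, valid for $b,b'>0$:

$$\frac{\|x+x'\|^2}{b+b'}\le\frac{\|x\|^2}{b}+\frac{\|x'\|^2}{b'} . \tag{7}$$

### B.1 Two lemmas

Add auxiliary weights $g_{0,t}>0$, which do not affect the rule. Call the array *monotone* if it is nonincreasing in $k$ and nondecreasing in $t$. Set

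$$Z=\sum_{t=1}^T\frac{\|P_0\delta_t\|^2}{g_{0,t}}-\sum_{t=1}^{T-1}\frac{\|P_0F_{t+1}\|^2}{\gamma g_{0,t}} .$$

**Lemma 1 (The response moves the penalty by one layer).** *For monotone weights and a $\rho$-local environment,*

$$\sum_{t=1}^{T-1}\sum_{k=0}^D\frac{\|\Delta_{k+1}F_{t+1}\|^2}{\gamma g_{k,t}}\le Q+Z .$$

*Proof.* **Step 1: Truncate the disagreement.** Fix $\ell>0$. Let $\kappa_t$ be the number of $k\in\{0,\dots,D\}$ with $\ell g_{k,t}\ge1$. By monotonicity, $\kappa_t$ is nondecreasing in $t$, and $k\ge\kappa_t$ holds exactly when $\ell<1/g_{k,t}$. Define

$$w_t=v_t+\sum_{k<\kappa_t}\Delta_k\delta_t .$$

**Step 2: Apply locality.** If $\kappa_t=0$, then $w_s=v_s$ for all $s\le t$, so $Y_{t+1}(w)=Y_{t+1}(v)$. Otherwise $w_s,v_s\in V_{\kappa_t-1}$ for all $s\le t$, so $Y_{t+1}(w)-Y_{t+1}(v)\in V_{\kappa_t}$. In both cases, the projections appearing below annihilate $Y_{t+1}(w)-Y_{t+1}(v)$. They are mutually orthogonal, so

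$$\mathbf 1\{\kappa_t=0\}\|P_0F_{t+1}\|^2+\sum_{k=\kappa_t}^D\|\Delta_{k+1}F_{t+1}\|^2\le\|Y_{t+1}(u)-Y_{t+1}(w)\|^2 .$$

**Step 3: Apply the gain bound and integrate.** Summed over $t<T$, the right side is at most

$$\gamma\|u-w\|^2=\gamma\sum_{t=1}^T\sum_{k=\kappa_t}^D\|\Delta_k\delta_t\|^2 .$$

Integrate over $\ell\in(0,\infty)$, using $\int\mathbf 1\{k\ge\kappa_t\}\,d\ell=1/g_{k,t}$. Dividing by $\gamma$ and moving the $P_0F$ terms to the right proves the claim. □

**Lemma 2 (Residual inequality).** *Suppose in addition that $\theta\ge0$ and $\gamma g_{k,t}\le g_{k+1,t+1}+\theta$ for $0\le k\le D$ and $t<T$. Then*

$$(2-\theta)\|r\|^2\le2\langle z,r\rangle+Z .$$

*Proof.* Since $F_1=0$ and $\Delta_0r=0$, Young's inequality gives

$$2\langle F,r\rangle\le\sum_{t=1}^{T-1}\sum_{k=0}^D\Big(\frac{\|\Delta_{k+1}F_{t+1}\|^2}{\gamma g_{k,t}}+\gamma g_{k,t}\|\Delta_{k+1}r_{t+1}\|^2\Big).$$

A term with $g_{k,t}=0$ has $\Delta_{k+1}F_{t+1}=0$, because the sum in Lemma 1 is finite. The first summands total at most $Q+Z$. The second total at most $Q+\theta\|r\|^2$, by the hypothesis. Substitute in (6). □

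### B.2 Proofs of Theorem 1(i) and Theorem 2(i)–(ii)

**Step 1: Check the weights.** For Theorem 1, take $C=C_T$ and $b_t=[t]/C$. For Theorem 2, take $C=C_\infty$ and $b_t=[D+1]$. In both cases $C\ge1$, the sequence $b_t$ is nondecreasing, and

$$1/C\le b_t\le[D+1],\qquad b_{t+1}=\gamma b_t+1/C .$$

The weights are $g_{k,t}=(b_t-[k])_+$, and we use this formula for all $0\le k\le D+1$. They are monotone, with $g_{0,t}=b_t$ and $g_{D+1,t}=0$. Because $[k+1]=1+\gamma[k]$,

$$\gamma(b_t-[k])=b_{t+1}-[k+1]+(1-1/C).$$

Taking positive parts shows that Lemma 2 applies with $\theta=1-1/C$.

**Step 2: Bound $Z$.** We have $P_0\delta_t=P_0z_t+P_0F_t$. By (7),

$$\frac{\|P_0\delta_{t+1}\|^2}{b_{t+1}}\le C\|P_0z_{t+1}\|^2+\frac{\|P_0F_{t+1}\|^2}{\gamma b_t} .$$

Also $\|P_0\delta_1\|^2/b_1\le C\|P_0z_1\|^2$. Hence $Z\le C\|P_0z\|^2$, and Lemma 2 becomes

$$(1+1/C)\|r\|^2\le2\langle z,r\rangle+C\|P_0z\|^2 . \tag{8}$$

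**Step 3: Conclude.** Since $P_0r=0$, we have $2\langle z,r\rangle\le\|r\|^2/C+C\|(I-P_0)z\|^2$. Thus (8) gives $\|r\|^2\le C\|z\|^2$, which is $J(u)\le CJ(v)$. Take the infimum over $v$.

**Step 4: Pass to the stable point.** The map (3) is linear with norm at most one. In a stationary environment, $u_t\mapsto u_{t+1}$ is therefore a $\rho$-contraction of $V_D$, with a unique fixed point $u_*$. As $T\to\infty$, $J(u)/T\to\mathrm{PR}(u_*)$ and $J(v,\dots,v)/T\to\mathrm{PR}(v)$. Part (ii) of Theorem 2 follows from part (i). □

## C PROOFS OF THE LOWER BOUNDS

In this appendix norms are Euclidean, and $e_i$ is the indicator of node $i$.

### C.1 Proof of Proposition 1

Use nodes $0,\dots,D+1$ and the weighted path

$$Se_0=\rho e_0+\sqrt{1-\gamma}\,e_1,\qquad Se_k=e_{k+1}\ \ (1\le k\le D),\qquad Se_{D+1}=0 .$$

Then $\|S\|=1$. With $X=e_0$ and $K=0$, we get $V_k=\operatorname{span}(e_0,\dots,e_k)$. Let $y_1=0$ and $y_{t+1}=\mu+\rho Su_t$. The initial fit is zero, and freezing it costs $\|\mu\|^2$ in each later round. By contraction, each rule converges to its unique fixed point $u_*$. The limiting ratio is $\|r_*\|^2/\|\mu\|^2$, where $r_*=\mu-(I-\rho S)u_*$.

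**Part 1: Least squares.** Set $\mu(0)=\rho^{D+1}/\sqrt{1-\gamma}$ and $\mu(k)=\rho^{D+1-k}$ for $k\ge1$. Then $\|\mu\|^2=1/(1-\gamma)$, and $\mu$ is orthogonal to $(I-\rho S)e_k$ for every $k\le D$. Hence $\langle\mu,r_*\rangle=\|\mu\|^2$. The least-squares residual is a multiple of $e_{D+1}$, and $\mu(D+1)=1$. So $r_*=\|\mu\|^2e_{D+1}$, and the ratio is $1/(1-\gamma)$.

**Part 2: A common weight $g$.** Choose any $r_*$ with $r_*(0)=0$ and any $b\in\mathbb R$. Put

$$u_*=be_0+g\sum_{k=1}^Dr_*(k)e_k,\qquad \mu=r_*+(I-\rho S)u_* .$$

By (3), $u_*$ is the fixed point for this $\mu$.

Suppose $g\ge\gamma/4$, so that $h=g/(1+g)\ge\gamma/5$. Take $b=0$ and $r_*=e_{D+1}+xe_D/(1+g)$. Then $\|\mu\|^2=x^2+(1-\rho hx)^2$, whose minimum over $x$ is $1/(1+\gamma h^2)$. Since $\|r_*\|\ge1$, the ratio is at least $1+\gamma^3/25$.

Suppose instead that $g<\gamma/4$, and take $r_*=e_1$. Then

$$\|\mu\|^2=(1-\gamma)^2b^2+\big(1+g-\rho\sqrt{1-\gamma}\,b\big)^2+\gamma g^2 .$$

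The minimum over $b$ is $(1-\gamma)(1+g)^2+\gamma g^2\le1-\gamma/2$. The ratio is at least $1+\gamma/2$. □

### C.2 Proof of Theorem 1(ii)

**Step 1: Define the environments.** Use nodes $1,\dots,T$, with $Se_i=e_{i+1}$ and $Se_T=0$. Let $m=T-D-1\ge1$, $X=(e_1,\dots,e_m)$ and $K=0$. Then $V_k=\operatorname{span}(e_1,\dots,e_{m+k})$. For $\omega=\pm1$, and with $u_0=0$, set

$$Y_t(u)=\omega\xi_te_t+\rho Su_{t-1},\qquad \xi_t=\begin{cases}0,&t\le m,\\ \rho^D[m+1],&t=m+1,\\ \rho^{T-t},&t>m+1.\end{cases}$$

**Step 2: Bound OPT.** Let $v_t=-\omega\rho^{T-t}[t]e_t$ for $t\le m$, and $v_t=0$ afterwards. The identity $[t]-\gamma[t-1]=1$ gives $Y_t(v)-v_t=\omega\rho^{T-t}e_t$ for every $t$. Hence $\mathrm{OPT}\le[T]$.

For any $u\in V_D^T$, put $\pi_t=u_t(t)$ and $\pi_0=0$. Note that $\pi_T=0$. The residual at node $t$ in round $t$ is

$$\epsilon_t=\omega\xi_t+\rho\pi_{t-1}-\pi_t .$$

Moreover $\sum_t\rho^{T-t}\xi_t=\gamma^D[m+1]+[D]=[T]$. Telescoping gives $\sum_{t=1}^T\rho^{T-t}\epsilon_t=\omega[T]$, so $J(u)\ge[T]$ by Cauchy–Schwarz. Thus $\mathrm{OPT}=[T]$.

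**Step 3: Bound any policy.** Telescoping over the last $D+1$ rounds gives

$$\sum_{t=m+1}^T\rho^{T-t}\epsilon_t=\omega[T]+\rho^{D+1}\pi_m .$$

Draw $\omega$ uniformly. The first $m$ observations do not involve $\omega$, so $\pi_m$ is independent of it. The right side therefore has second moment at least $[T]^2$. Cauchy–Schwarz yields $\mathbb EJ\ge[T]^2/[D+1]=C_T\,\mathrm{OPT}$. This holds on average over $\omega$, and hence for one of its values. □

### C.3 Proof of Theorem 2(iii)

**Step 1: Hide one responsive node.** Take $n$ source nodes with indicators $a_1,\dots,a_n$, all pointing to the first node of a directed path $e_1,\dots,e_{D+1}$. Let $V_k=\operatorname{span}(a_1,\dots,a_n,e_1,\dots,e_k)$. Fix $\eta>0$, and define

$$\mu=\frac{\rho^D}{1-\gamma}e_1+\sum_{k=2}^{D+1}\rho^{D+1-k}e_k,\qquad \Phi_0(w)=\mu+\rho\sum_{k=1}^D\langle w,e_k\rangle e_{k+1},$$

$$\Phi_i(w)=\Phi_0(w)+\rho\,(\langle w,a_i\rangle-\eta)_+\big(\rho a_i-\sqrt{1-\gamma}\,e_1\big)\qquad(1\le i\le n).$$

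Start from $y_1=\mu$. The last vector in parentheses has unit norm, lies in $V_1$, and is orthogonal to $e_2,\dots,e_{D+1}$. So each environment is $\rho$-local.

**Step 2: Exhibit a good fixed model.** Under $\Phi_i$, take $v=\big(\eta+\rho^{D+1}(1-\gamma)^{-3/2}\big)a_i$. Its residual on $e_k$ is $\rho^{D+1-k}$ for every $k$, and

$$\mathrm{PR}(v)=\Big(\eta+\frac{\rho^{D+1}}{\sqrt{1-\gamma}}\Big)^2+[D+1].$$

This tends to $1/(1-\gamma)$ as $\eta\to0$. The first-round loss of $v$ does not depend on $n$ or $T$.

**Step 3: Bound the loss under $\Phi_0$.** For $0\le s<T-D$, the residuals of any run satisfy

$$\sum_{k=1}^{D+1}\rho^{D+1-k}\langle r_{s+k},e_k\rangle=\frac{\gamma^D}{1-\gamma}+[D]=\frac1{1-\gamma},$$

since the predictions telescope. Different values of $s$ use disjoint node–round pairs. By Cauchy–Schwarz,

$$J\ge M:=\frac{T-D}{(1-\gamma)^2[D+1]}=\frac{(T-D)\,C_\infty}{1-\gamma}.$$

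**Step 4: Transfer the bound.** Fix the policy's random seed. Let $t_*$ be the first round in which its cumulative loss under $\Phi_0$ reaches $M$. Outcomes vanish on the sources, so $\sum_{t<t_*}\sum_i\langle u_t,a_i\rangle^2<M$. At most $M/\eta^2$ sources receive a prediction above $\eta$ before round $t_*$.

For every other $i$, the runs under $\Phi_i$ and $\Phi_0$ agree through round $t_*$, so the loss under $\Phi_i$ is at least $M$. Averaging over $i$ and the seed gives an $i$ with

$$\mathbb EJ\ge M\Big(1-\frac{M}{n\eta^2}\Big).$$

Choose $\eta$ small, then $T$ large, and then $n$ large. □

## D PROOFS OF THE EXTENSIONS

We keep the notation of Appendix B.

### D.1 Proof of Proposition 2

Set $g_{0,t}=\tau[D+1]$. Lemma 2 applies with $\theta=\tau\gamma^{D+1}$. Together with $2\langle z,r\rangle\le\|z\|^2+\|r\|^2$, it gives

$$\|r\|^2-\|z\|^2\le\tau\gamma^{D+1}\|r\|^2+\frac{\|P_0\delta\|^2}{\tau[D+1]} .$$

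By (3), both $r_t$ and $P_0\delta_t$ are images of $y_t-v_t$ under linear maps of norm at most one. Both squared norms on the right are therefore at most $TB^2$. Substitute the value of $\tau$. □

### D.2 Proof of Proposition 3

**Step 1: Bound the deep part of the response.** For $0\le k<D$, insert the point $(Y_t(v)+P_kF_t,\ v_t+P_k\delta_t)$ between the two runs. The assumptions give

$$\|(I-P_{k+1})F_{t+1}\|\le\alpha\|(I-P_k)F_t\|+\beta\|(I-P_k)\delta_t\| .$$

They also give $\|F_{t+1}\|\le\alpha\|F_t\|+\beta\|\delta_t\|$. Square these inequalities using $(\alpha x+\beta x')^2\le\rho(\alpha x^2+\beta x'^2)$. Add them with weight $\gamma^{-k-1}-\gamma^{-k}$ on the $k$th projected inequality and weight one on the unprojected one. With $W(x)=\sum_{k=0}^{D+1}\gamma^{-k}\|\Delta_kx\|^2$, the result is

$$\gamma W(F_{t+1})+(1-\gamma)\|P_0F_{t+1}\|^2\le\rho\alpha W(F_t)+\rho\beta W(\delta_t).$$

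**Step 2: Sum over rounds.** We have $F_1=0$ and $\gamma-\rho\alpha=\rho\beta\le\gamma$. Summing and dividing by $\rho\beta$ gives

$$W(F)+(\gamma^{-1}-1)\|P_0F\|^2\le W(\delta).$$

By (7), $\|P_0\delta\|^2-\|P_0F\|^2/\gamma\le\|P_0z\|^2/(1-\gamma)$. With $g_0=1/((1-\gamma)C)$, it follows that

$$\sum_{k=1}^{D+1}\frac{\|\Delta_kF\|^2}{g_0\gamma^k}\le Q+C\|P_0z\|^2 .$$

**Step 3: Conclude.** Young's inequality now gives

$$2\langle F,r\rangle\le2Q+C\|P_0z\|^2+g_0\gamma^{D+1}\|r\|^2 .$$

Since $g_0\gamma^{D+1}=1-1/C$, identity (6) yields (8). Step 3 of Appendix B.2 completes the proof. □

### D.3 Proof of Proposition 4

**Step 1: Treat estimation error as drift.** Fix a realized run $u$. Let $\tilde u_t$ be the result of applying (3) to the true $y_t$, and put $\epsilon=u-\tilde u$. The environment $Y'(w)=Y(w)+Y(u)-Y(\tilde u)$ differs from $Y$ by a fixed sequence of norm at most $\rho\|\epsilon\|$. It is $\rho$-local, and exact graded refitting in it produces $\tilde u$. Therefore

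$$\sqrt{J(u)}\le\|Y'(\tilde u)-\tilde u\|+\|\epsilon\|\le\sqrt{C\,\mathrm{OPT}}+(1+\rho\sqrt C)\|\epsilon\| . \tag{9}$$

Since (3) has norm at most one and annihilates $V_{D+1}^\perp$, we also have $\|\epsilon_t\|\le\|\hat y_t-P_{D+1}y_t\|$.

**Step 2: Remove the dependence on the training set.** By locality,

$$z_t^\perp:=(I-P_{D+1})y_t=(I-P_{D+1})(Y_t(v)-v_t)\qquad\text{for every }v\in V_0^T .$$

Thus $z^\perp$ is deterministic, and $\|z^\perp\|^2\le\mathrm{OPT}$.

**Step 3: Bound the regression error.** Let $\Sigma=m^{-1}\sum_{i\in L}\varphi(i)\varphi(i)^\top$ and $E=\{\Sigma\succeq I/2\}$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies that if independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $de^{-1/(8b)}$. Taking $b=\Lambda/m$ gives the stated probability of $E$.

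On $E$, the coefficient vector of $\hat y_t-P_{D+1}y_t$ is $\Sigma^{-1}\psi_t$, where

$$\psi_t=\frac1m\sum_{i\in L}\varphi(i)\big(z_t^\perp(i)+\zeta_t(i)\big).$$

The $z^\perp$ part is a sum of independent terms, and its mean is zero because $z_t^\perp\perp V_{D+1}$. The noise terms are centered and uncorrelated given $L$. Hence $\mathbb E|\psi_t|^2\le\Lambda(\|z_t^\perp\|^2+\nu^2)/m$, and

$$\mathbb E\big[\|\epsilon\|^2\mathbf 1_E\big]\le\frac{4\Lambda}m\big(\mathrm{OPT}+T\nu^2\big).$$

Apply Minkowski's inequality to (9). □

## E PROOF OF THEOREM 3

**Part 1: The upper bound.** Let $(p_t,w_{0,t},\dots,w_{D,t})$ be the solution chosen in round $t$. Write

$$\lambda_j=\lambda\gamma^{-j},\qquad a_j^2=\frac1T\sum_t\mathsf d(p_t,w_{j,t})^2,\qquad \bar R(f)=\frac1T\sum_tR(f_t,s_t),$$

where the states are the realized ones. In round $t$, compare the chosen solution with the following feasible point. Its target is $G_t(p)$, its model in $\mathcal M_{j+1}$ is $G_t(w_j)$ for each $j<D$, and its model in $\mathcal M_0$ is arbitrary. Averaging over rounds and using the gain of $G$ gives

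$$\bar R(p)+\sum_{j=0}^D\lambda_ja_j^2\le\bar R(G(p))+\lambda B^2+\sum_{j=0}^{D-1}\gamma\lambda_{j+1}a_j^2+\eta .$$

Since $\gamma\lambda_{j+1}=\lambda_j$, the two sums cancel except for $\lambda_Da_D^2$. The Lipschitz property and Cauchy–Schwarz give $\bar R(f)\le\bar R(p)+a_D$ and $\bar R(G(p))\le\bar R(G(f))+\rho a_D$. Therefore

$$\bar R(f)-\bar R(G(f))\le(1+\rho)a_D-\lambda_Da_D^2+\lambda B^2+\eta\le\frac{(1+\rho)^2\gamma^D}{4\lambda}+\lambda B^2+\eta .$$

With the stated $\lambda$, the right side equals $(1+\rho)B\rho^D+\eta$.

**Part 2: The lower bound.** Give $\operatorname{span}(e_0,\dots,e_{D+1})$ the $\ell^1$ norm, and let $Se_k=e_{k+1}$ with $Se_{D+1}=0$. Let $\mathcal U$ be the ball of radius $(1+\rho)/(1-\rho)$, and set

$$\mathcal M_j=\mathcal U\cap\big(\{\pm e_0\}+\operatorname{span}(e_1,\dots,e_j)\big),\qquad R(f,y)=\|y-f\|_1 .$$

For independent uniform signs $\omega_t$, define

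$$y_1=0,\qquad y_{t+1}=\rho S(f_t-\omega_te_0),\qquad G_t(f)=y_t+\omega_te_0 .$$

Then $G$ maps into $\mathcal U$, has gain $\rho$, and sends $\mathcal M_j$ into $\mathcal M_{j+1}$. It is therefore a correction, and its loss is one in every round.

Any policy also pays one on coordinate $0$ in every round. With $r_t=y_t-f_t$ and $1\le s\le T-D-1$, telescoping gives

$$\sum_{k=1}^{D+1}\rho^{D+1-k}r_{s+k}(k)=\rho^{D+1}\big(f_s(0)-\omega_s\big).$$

The sign $f_s(0)$ is independent of $\omega_s$, so the right side has mean absolute value $\rho^{D+1}$. The coefficients on the left are at most one, and different values of $s$ use disjoint coordinate–round pairs. The expected total excess loss is therefore at least $(T-D-1)\rho^{D+1}$. □
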